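# On Power-constrained Input Design for Regularized FIR Identification without the Periodicity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu and Chen showed that power-constrained input design for a regularized FIR model of order $n$ with $N\ge n$ data is a convex problem, provided that the initial inputs make the input $N$-periodic. In this paper, we remove that assumption. For all $N\ge n$, the set of attainable Gram matrices is shown to be convex up to an absolute factor in the semidefinite order. Hence a convex program and a randomized construction solve the $A$-, $D$- and $E$-optimal problems up to a large but absolute factor in input power. We also determine the worst-case price of periodicity. It is at most a factor 2 in power when $N\ge 2n-2$, which is sharp as $n$ grows, and it is $(4/\pi^2+o(1))\log^2 n$ when $N=n$. Some loss is unavoidable: for $n\ge4$ no convex description is accurate to a factor below $7/6$, and the exact $A$- and $D$-optimal problems are NP-hard. Finally, for $N\ge 2n-1$ and high signal-to-noise ratio, we characterize the kernels for which a periodic input remains $A$- or $D$-optimal.

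## 1 Introduction

Kernel-based regularization estimates an impulse response by combining data with prior knowledge encoded in a kernel (Pillonetto & De Nicolao, 2010; Chen et al., 2012). It is most useful for short data records, where the asymptotic theory of input design (Hildebrand & Gevers, 2003; Jansson & Hjalmarsson, 2005) does not apply. For a finite impulse response (FIR) model of order $n$, the accuracy then also depends on the $n-1$ inputs applied before the record starts.

Existing methods fix these initial inputs by a rule. Fujimoto and Sugie (2016) set them to zero and use a local search. The semidefinite relaxations of Manchester (2010), for unregularized models, also start from zero. The closest work is Mu and Chen (2018), who impose the power constraint of Goodwin and Payne (1977) and assume that the initial inputs repeat the final ones, as in Hjalmarsson and Ninness (2006). Their main theorem states that, under this periodicity assumption, the quadratic map from the input to its Gram matrix has a polytope as its image and can be inverted explicitly. The design problem thereby becomes convex. Mu et al. (2023a) give further descriptions of the inverse under the same assumption, and Mu et al. (2023b) give optimality conditions and a faster algorithm for the problem on a sphere.

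The power constraint itself does not require periodicity. It leaves $n-1$ signs free, and the assumption selects one of the $2^{n-1}$ patterns. To our knowledge, it has not been established how much convexity survives without the assumption, or how much the assumption costs.

We answer both questions. For every number of data $N\ge n$, the image of the full quadratic map is convex up to an absolute factor. For $N\ge2n-2$, the polytope of Mu and Chen describes it within a factor 2, and no smaller constant works for all $n$. For shorter records, the polytope can lose an unbounded factor, whose leading term we compute, whereas our construction loses only a constant. This constant is large, so the advantage of the construction is asymptotic. We also show that exact convexity fails and that exact $A$- and $D$-optimal design is NP-hard.

Sections 2 and 3 recall the estimator and state the problem. Section 4 contains the main results, Section 5 treats special kernels, Section 6 gives an example, and Section 7 concludes. The proofs are in the Appendix.

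## 2 Regularized FIR Model Estimation

Consider the single-input single-output model
$$y(t)=\sum_{k=1}^n g_ku_{t-k}+v(t),\qquad t=1,\dots,N,$$
where $v(t)$ is zero-mean white noise with variance $\sigma^2>0$. Throughout, $N\ge n\ge2$. Let $\theta=[g_1,\dots,g_n]^T$ and $Y=[y(1),\dots,y(N)]^T$. The input and the regression matrix are
$$u=[u_{-n+1},\dots,u_{N-1}]^T,\qquad \Phi(u)=[u_{t-j}]_{0\le t<N,\ 0\le j<n}.$$
For a kernel matrix $P\succ0$, the regularized estimate is
$$\widehat\theta=Q^{-1}\Phi^TY,\qquad Q=R+\sigma^2P^{-1},\qquad R=R(u)=\Phi(u)^T\Phi(u).$$
We take $P$ and $\sigma^2$ as known. Rows and columns of $n\times n$ matrices are indexed from $0$, and $c\in\mathbb R^n$ is identified with the polynomial $c(z)=\sum_{j<n}c_jz^j$. Logarithms are natural.

## 3 Problem Formulation for Input Design

### 3.1 Design Criteria

Under the prior $\theta\sim\mathscr N(0,P)$, the Bayesian mean square error matrix of $\widehat\theta$ is $\sigma^2Q^{-1}$. We write $J$ for any of the criteria
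$$J_{\rm D}(R)=\det(\sigma^2Q^{-1})^{1/n},\quad J_{\rm A}(R)=\operatorname{Tr}(\sigma^2Q^{-1}),\quad J_{\rm E}(R)=\lambda_{\max}(\sigma^2Q^{-1}).$$
Each is convex and nonincreasing in the semidefinite order. Since $\gamma R+\sigma^2P^{-1}\preceq\gamma Q$ for $\gamma\ge1$, each also satisfies
$$J(R)\le\gamma J(\gamma R),\qquad \gamma\ge1. \tag{1}$$

### 3.2 Problem Statement

For $\mathscr E>0$, the power constraint is
$$\sum_{t=1}^Nu_{t-i}^2=\mathscr E,\qquad i=1,\dots,n. \tag{2}$$
Let $\mathscr R$ be the set of all $R(u)$ with $u$ satisfying (2). Our problem is
$$J^*(\mathscr E)=\min_{R\in\mathscr R}J(R). \tag{3}$$

Mu and Chen (2018) assume in addition that
$$u_{-i}=u_{N-i},\qquad i=1,\dots,n-1. \tag{4}$$
They prove in their Section 4 that the Gram matrices attainable under (2) and (4) form the polytope
$$\mathscr R_{\rm per}=\mathbf{conv}\big\{\mathscr E[\cos((j-k)\omega)]_{j,k}:\omega\in\Omega_+\big\}. \tag{5}$$
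Here and below, $\Omega_\pm=\{\omega\in[0,2\pi):e^{\mathrm iN\omega}=\pm1\}$. We denote the minimum of $J$ over $\mathscr R_{\rm per}$ by $J^{\rm per}(\mathscr E)$.

For sets of symmetric matrices, we write $\mathscr A\preceq\mathscr B$ if every $A\in\mathscr A$ satisfies $A\preceq B$ for some $B\in\mathscr B$. We seek a convex set $\mathscr C$ and a small $\gamma$ with $\mathscr C\preceq\mathscr R\preceq\gamma\mathscr C$. Such a set makes (3) convex up to the factor $\gamma$, for all kernels and criteria at once.

## 4 Main Results

### 4.1 The Quadratic Map

Collect the initial and final inputs in $a,b\in\mathbb R^{n-1}$, with $a_i=u_{-i}$ and $b_i=u_{N-i}$. Shifting the summation index gives the familiar displacement identity (cf. Kailath et al., 1979)
$$R_{jk}-R_{j-1,k-1}=a_ja_k-b_jb_k,\qquad 1\le j,k\le n-1. \tag{6}$$
Taking $j=k$ shows that (2) is equivalent to
$$\sum_{t=0}^{N-1}u_t^2=\mathscr E,\qquad |a_i|=|b_i|,\quad i=1,\dots,n-1. \tag{7}$$
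Every pair $(a,b)$ with $|a_i|=|b_i|$ and $\|b\|^2\le\mathscr E$ occurs, because $u_0$ belongs to neither vector and can carry the remaining power.

Without (4), the matrix $R$ need not be Toeplitz. Nevertheless, $\mathscr R$ is comparable to the convex set $\mathscr T$ of real positive semidefinite $n\times n$ Toeplitz matrices with diagonal $\mathscr E$.

**Theorem 1.** *There is an absolute constant $C\ge1$ such that, for all $N\ge n\ge2$,*
$$C^{-1}\mathscr T\preceq\mathscr R\preceq2\mathscr T .$$

The set $\mathscr T$ is the feasible set of asymptotic input design. Thus $n$ data already reproduce, up to a constant factor, the information of any stationary design with the same energy. The condition $N\ge n$ is necessary, since otherwise $R$ is singular.

Next we compare $\mathscr R$ with the polytope (5), which it contains. Define the *price of periodicity* and its version for a single direction by
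$$\kappa=\min\{\gamma>0:\mathscr R\preceq\gamma\mathscr R_{\rm per}\},\qquad 
\underline\kappa=\sup_{c\ne0}\frac{\max_{R\in\mathscr R}c^TRc}{\max_{R\in\mathscr R_{\rm per}}c^TRc}.$$
Both depend only on $N$ and $n$, and $1\le\underline\kappa\le\kappa$.

**Theorem 2.**

1) *If $N\ge2n-2$, then*
$$2-\frac8{n-1}\le\underline\kappa\le\kappa\le2 .$$

2) *Uniformly over $N\ge n\ge2$, both $\sqrt\kappa$ and $\sqrt{\underline\kappa}$ equal*
$$\frac2\pi\log\frac N{N-n+1}+O(1).$$
*In particular, $\kappa=(4/\pi^2+o(1))\log^2n$ when $N=n\to\infty$.*

No choice of convex set removes the factor altogether.

**Proposition 1.** *Let $N\ge n\ge4$. If $\mathscr C$ is convex and $\mathscr C\preceq\mathscr R\preceq\gamma\mathscr C$ with $\gamma>0$, then $\gamma\ge7/6$.*

**Remark 1.** The proofs of the upper bounds on $\mathscr R$ in Theorems 1 and 2 use only $R_{00}+R_{n-1,n-1}\le2\mathscr E$. These bounds therefore also cover inputs that satisfy (2) as an inequality, including the inputs with zero initial values of Fujimoto and Sugie (2016).

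### 4.2 Transformed Input Design Problems

Theorem 1 leads to the convex problem
$$T^*\in\arg\min_{T\in\mathscr T}J(2T), \tag{8}$$
which has $n-1$ variables and does not involve $N$.

**Corollary 1.** *Let $N\ge n\ge2$.*

1) *For every $P$ and $\sigma^2$, there is an input satisfying (2) with $R(u)\succeq T^*/C$. Any such input has $J(2CR(u))\le J^*(\mathscr E)$ and $J(R(u))\le2CJ^*(\mathscr E)$.*

2) *For every $P$ and $\sigma^2$, we have $J^{\rm per}(\kappa\mathscr E)\le J^*(\mathscr E)$ and $J^{\rm per}(\mathscr E)\le\kappa J^*(\mathscr E)$.*

3) *If $1\le\gamma<\underline\kappa$, there are $P\succ0$ and $\sigma^2>0$ such that $J^{\rm per}(\gamma\mathscr E)>J^*(\mathscr E)$ for all three criteria, and $J^{\rm per}(\mathscr E)>\gamma J^*(\mathscr E)$ for $J_{\rm A}$ and $J_{\rm E}$.*

### 4.3 Finding Inputs

The proof of Theorem 1 constructs the input of Corollary 1, part 1), in three steps.

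1) From a spectral measure of $T^*/\mathscr E$, form the function $f$ of Lemma B1 and keep its Fourier coefficients $f_t$ with $|t|<n$.

2) Enforce $|a_i|=|b_i|$ by the $O(\log N)$ rounds of random rounding and spectral clipping in Lemma B2. Each round succeeds with probability at least $1/2$ and is repeated if it fails.

3) Add an impulse at $t=0$ and rescale.

**Remark 2.** The value of $C$ given by the proof is far larger than $\kappa$ at practical model orders. The point of the construction is that its loss is bounded independently of $N$, $n$ and $P$. The better of this input and the periodic optimum is within a factor $\min(\kappa,2C)$ of $J^*(\mathscr E)$.

In contrast with the periodic problem, (3) cannot be solved to arbitrary accuracy in polynomial time unless P = NP.

**Theorem 3.** *For each of $J_{\rm A}$ and $J_{\rm D}$, it is NP-hard to approximate $J^*(\mathscr E)$ within a factor $1+n^{-44}$, given rational $P$, $\sigma^2$ and $\mathscr E$. This holds for $N=n$, and for any other fixed polynomial $N=N(n)\ge n$.*

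## 5 Optimal Input for Some Special Cases

Theorem 2 concerns the worst kernel. We now ask for which kernels periodicity costs nothing.

### 5.1 Diagonal Kernel Matrices

The classical argument for white inputs (Goodwin & Payne, 1977) gives a sufficient condition.

**Proposition 2.** *If $R\in\mathscr R$ makes $Q$ diagonal, then $R$ solves (3) for all three criteria. In particular, for diagonal $P$, an impulse at $t=0$ is optimal among all inputs satisfying (2).*

### 5.2 Nondiagonal Kernel Matrices

At high signal-to-noise ratio and for $N\ge2n-1$, this is the only way in which a periodic input can be $A$- or $D$-optimal.

**Theorem 4.** *Fix $P\succ0$ and $N\ge2n-1$, and let $J$ be $J_{\rm A}$ or $J_{\rm D}$. For all sufficiently large $\mathscr E/\sigma^2$, we have $J^{\rm per}(\mathscr E)=J^*(\mathscr E)$ if and only if the off-diagonal part of $P^{-1}$ is Toeplitz.*

The diagonal correlated (DC) kernel has $P_{jk}\propto\lambda^{(j+k)/2}\rho^{|j-k|}$, and the tuned-correlated (TC) kernel is the case $\rho=\sqrt\lambda$. The inverse is tridiagonal with $(P^{-1})_{j,j+1}\propto\rho\lambda^{-j}$ (Carli et al., 2017). These entries vary with $j$ when $\lambda<1$ and $\rho\neq0$, which gives the following.

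**Corollary 2.** *Let $n\ge3$ and $N\ge2n-1$, and fix a DC or TC kernel with $0<\lambda<1$ and $0<|\rho|<1$. For all sufficiently large $\mathscr E/\sigma^2$, no periodic input is $A$- or $D$-optimal under (2).*

## 6 Numerical Example

The following example shows where the factor 2 comes from. Let $n\ge6$, $N\ge2n-2$ and $\mathscr E=n-1$, and put
$$c(z)=\tfrac14(1+z)^2+\tfrac14z^{n-3}(1-z)^2 .$$
This response passes low frequencies at once and high frequencies after a delay. Since $|c(e^{\mathrm i\omega})|\le\cos^2(\omega/2)+\sin^2(\omega/2)=1$, every periodic input has $c^TRc\le\mathscr E$ by (5).

Now take $u_{-i}=(-1)^i$ and $u_{N-i}=1$ for $1\le i\le n-1$, and $u_t=0$ otherwise. This input satisfies (7), and
$$(\Phi c)_t=\tfrac14(u_t+2u_{t-1}+u_{t-2})+\tfrac14(u_{t-n+3}-2u_{t-n+2}+u_{t-n+1}).$$
For $2\le t\le n-4$, the first term is $0$ and the second is $\pm1$. For $N-n+3\le t\le N-3$, the first term is $1$ and the second is $0$. Hence
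$$c^TR(u)c\ge2(n-5)=\Big(2-\frac8{n-1}\Big)\mathscr E. \tag{9}$$
For $n=50$ and a kernel close enough to $cc^T$, a periodic input needs more than $1.83$ times the power to match this input.

## 7 Conclusions

Without periodicity, power-constrained input design remains convex up to an absolute factor for all $N\ge n$, although exact $A$- and $D$-optimal design is NP-hard. Periodic inputs lose at most a factor 2 when $N\ge2n-2$, and a squared logarithm in the worst case when $N=n$. We have not determined the best factor over all convex descriptions. For $n\ge4$ and $N\ge2n-2$, it lies between $7/6$ and $2$. The complexity of exact $E$-optimal design also remains open.

## Appendix A

This appendix proves the results above, using the lemmas of Appendix B. By scaling, we take $\mathscr E=1$.

### A.1 Proof of Theorem 1

Extend $u$ by zeros and let the row index of $\Phi(u)$ run over all integers. Adding rows increases the Gram matrix. The enlarged Gram matrix is Toeplitz, with diagonal $\|u\|^2\le R_{00}+R_{n-1,n-1}=2$. Adding a nonnegative multiple of $I$ gives an element of $2\mathscr T$. Thus $\mathscr R\preceq2\mathscr T$.

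Conversely, let $T\in\mathscr T$, and take $f_t$, $F$ and $C_1$ from Lemma B1. Define $x$ on the integers modulo $2N$ by $x_t=f_t$ for $|t|<n$ and $x_t=0$ elsewhere. Lemma B2, applied to $x/\sqrt{C_1}$, gives $e$ with
$$\|e\|_*\le\eta:=120\sqrt{C_1},\qquad |x_t+e_t|=|x_{t+N}+e_{t+N}|\quad\text{for all }t.$$
Put $u_t=x_t+e_t$ for $-n<t<N$ with $t\ne0$, and $u_0=x_0+e_0+\sqrt2\eta$. Then $|a_i|=|b_i|$ for all $i$. Hence all columns of $\Phi(u)$ have the same squared norm, which is at most $C_2:=(\sqrt{C_1}+3\eta)^2$.

The first $n$ rows of $\Phi(u)$ form the matrix $F+\sqrt2\eta I+E$, where $E=[e_{t-j}]$. Since $E$ is a submatrix of a circulant matrix of norm $\|e\|_*$, we have $\|E\|\le\eta$. Since $F\succeq0$, every unit vector $c$ satisfies
$$\|\Phi(u)c\|\ge\sqrt{\|Fc\|^2+2\eta^2}-\eta\ge\|Fc\|/\sqrt2 .$$
Therefore $R(u)\succeq F^2/2\succeq T/312$. Rescaling $u$ to satisfy (2) proves the claim with $C=312C_2$. ∎

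### A.2 Proof of Theorem 2

For a nonzero $M\succeq0$, let $m(\omega)=\sum_{j,k}M_{jk}e^{\mathrm i(j-k)\omega}\ge0$ and $m_\pm=\max_{\Omega_\pm}m$. By (5), the maximum of $\operatorname{Tr}(MR)$ over $\mathscr R_{\rm per}$ is $m_+$. The symmetric matrices dominated by an element of $\gamma\mathscr R_{\rm per}$ form a closed convex set. By separation, $\kappa\le\gamma$ therefore follows from
$$\operatorname{Tr}(MR)\le\gamma m_+\qquad\text{for all }M\succeq0,\ R\in\mathscr R. \tag{10}$$

Suppose that $w_{-i}=\pm w_{N-i}$ for all $i$, with one common sign. Then $w_t=N^{-1/2}\sum_{\omega\in\Omega_\pm}\widehat w(\omega)e^{\mathrm i\omega t}$ for $-n<t<N$. These exponentials are orthogonal on $0\le t<N$, so
$$\operatorname{Tr}(MR(w))=\sum_{\omega\in\Omega_\pm}m(\omega)|\widehat w(\omega)|^2,\qquad \sum_{\omega\in\Omega_\pm}|\widehat w(\omega)|^2=\sum_{t=0}^{N-1}w_t^2. \tag{11}$$

Given $u$ satisfying (2), we use the standard splitting into a periodic and an antiperiodic part. Define $u^-_{N-i}=-u^-_{-i}=(b_i-a_i)/2$ for $1\le i<n$, and $u^-_t=0$ elsewhere. Then $u^+=u-u^-$ is periodic. The powers $p_\pm=\sum_{t=0}^{N-1}(u_t^\pm)^2$ satisfy $p_++p_-=(R_{00}+R_{n-1,n-1})/2=1$.

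Since $\operatorname{Tr}(MR(u))=\|\Phi(u)M^{1/2}\|_F^2$, the triangle inequality, (11) and the Cauchy–Schwarz inequality give
$$\operatorname{Tr}(MR(u))\le\big(\sqrt{m_+p_+}+\sqrt{m_-p_-}\big)^2\le m_++m_-. \tag{12}$$

*Part 1).* A row of $\Phi$ contains $n$ consecutive samples. If $N\ge2n-2$, no row contains both a negative time index and an index at least $N-n+1$. Reversing the signs of the initial values of $u^-$ therefore only changes the signs of some rows of $\Phi(u^-)$. This makes $u^-$ periodic and preserves $R(u^-)$. So $m_-$ may be replaced by $m_+$ in (12), and (10) holds with $\gamma=2$. The lower bound is (9) for $n\ge6$ and is trivial for $n\le5$.

*Part 2).* Let $L$ be as in Lemma B3. By Theorem B1(b), $m(\omega)=|c(e^{\mathrm i\omega})|^2$ for some $c\in\mathbb R^n$. Hence $m_-\le L^2m_+$, and (12) gives $\kappa\le1+L^2$.

For $\omega\in\Omega_-$, a multiple of $u_t=\cos(\omega t)$ satisfies (7). By (11), it has $c^TR(u)c=|c(e^{\mathrm i\omega})|^2$ for every real $c$. Thus $L^2\le\underline\kappa\le\kappa\le1+L^2$, and Lemma B3 completes the proof. ∎

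### A.3 Proof of Proposition 1

For each pair $1\le j<k\le3$, take $a_j=a_k=b_j=-b_k=1/\sqrt2$, with all other samples zero. Let $\bar R$ be the average of the three Gram matrices. By (6), $\bar R_{jk}-\bar R_{j-1,k-1}=1/3$ for each pair.

The hypotheses give $R\in\mathscr R$ with $X=\gamma R-\bar R\succeq0$. The diagonal of $X$ is $\gamma-1$, so all its entries have modulus at most $\gamma-1$. For an input producing $R$, write $a_i=\epsilon_ib_i$ with $\epsilon_i=\pm1$. Two of $\epsilon_1,\epsilon_2,\epsilon_3$ agree, and for that pair (6) gives $R_{jk}=R_{j-1,k-1}$. Hence
$$1/3=X_{j-1,k-1}-X_{jk}\le2(\gamma-1),$$
that is, $\gamma\ge7/6$. ∎

### A.4 Proof of Corollary 1

Theorem 1 provides the input in 1) and gives $J(2CR(u))\le J(2T^*)\le J^*$. The first inequality in 2) follows from the definition of $\kappa$. The second inequalities in 1) and 2) then follow from (1).

For 3), choose $c$ such that the maxima $p$ and $q$ of $c^TRc$ over $\mathscr R$ and $\mathscr R_{\rm per}$ satisfy $p>\gamma q$. Choose $\sigma^2$ so small that $\sigma^2+p>\gamma(\sigma^2+q)$, and let $P=cc^T+\varepsilon I$.

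We have $\sigma^2Q^{-1}=(I+PR/\sigma^2)^{-1}P$. Hence, as $\varepsilon\to0$, each of $J_{\rm A}/\|c\|^2$, $J_{\rm E}/\|c\|^2$ and $J_{\rm D}^n/\det P$ tends to $\sigma^2/(\sigma^2+c^TRc)$, uniformly on compact sets of $R\succeq0$. The claimed inequalities are strict in the limit, so they hold for small $\varepsilon$. ∎

### A.5 Proof of Theorem 3

For a symmetric matrix $B$ indexed by $1,\dots,n-1$, put $D(B)=\operatorname{diag}(0,B)-\operatorname{diag}(B,0)$. By (6),
$$\operatorname{Tr}(D(B)R)=a^TBa-b^TBb. \tag{13}$$
By (7), the feasible pairs are $b=x+y$ and $a=x-y$, where $x$ is supported on some set $S$, $y$ is supported on its complement, and $\|x\|^2+\|y\|^2\le1$. The right side of (13) is then $-4x^TBy$. Consequently,
$$\max_{R\in\mathscr R}\operatorname{Tr}(D(B)R)=2\nu,\qquad \nu:=\max_S\|B_{S,S^c}\|, \tag{14}$$
for every $N\ge n$.

We reduce from maximum bisection. Given a graph on an even number $d$ of vertices and an integer $k\ge1$, this asks whether some partition into equal halves cuts at least $k$ edges. It is NP-complete, since unweighted maximum cut (Garey et al., 1976) reduces to it by adding isolated vertices.

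Let $W$ be the adjacency matrix, and set
$$n=d+1,\quad \beta=d^2,\quad B=\beta(\mathbf 1\mathbf 1^T-I)+W,\quad \tau=\beta^2d^2/4+2\beta k .$$
Suppose that a nonempty proper subset $S$ cuts $\chi$ edges, and let $s=|S||S^c|$. Then $\chi\le s\le\beta/4$. Testing with constant vectors and comparing with the Frobenius norm give
$$\beta^2s+2\beta\chi\le\|B_{S,S^c}\|^2\le\beta^2s+(2\beta+1)\chi .$$
On a yes-instance, $\nu^2\ge\tau$. On a no-instance, every $S$ has either $s=d^2/4$ and $\chi\le k-1$, or $s\le d^2/4-1$. Since $\beta\ge4$, the upper bound is at most $\tau-\beta$ in both cases. It therefore suffices to determine $\nu^2$ within an error of $1$. Note that $\nu\le\|B\|\le n^3$.

Let $M=D(B)$, $\delta=n^{-11}$, $P=I+\delta M$ and $\sigma^2=\delta^{-2}$. Then $\operatorname{Tr}M=0$, $\|M\|\le2n^3$ and $P\succ0$. Moreover,
$$\sigma^2Q^{-1}=P^{1/2}(I+X)^{-1}P^{1/2},\qquad X=\delta^2P^{1/2}RP^{1/2}\succeq0,$$
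and $\operatorname{Tr}X\le2\delta^2n$ because $\operatorname{Tr}R=n$. Expanding to first order in $X$ gives, with absolute implied constants,
$$J_{\rm A}=n-\delta^2n-2\delta^3\operatorname{Tr}(MR)+O(\delta^4n^7),$$
$$\log(J_{\rm D}^n/\det P)=-\delta^2n-\delta^3\operatorname{Tr}(MR)+O(\delta^4n^2).$$
By (14), knowing either optimal value within a factor $1+\delta^4$ determines $\nu$ within $O(\delta n^7)=O(n^{-4})$, and hence $\nu^2$ within $O(1/n)$. This decides all instances with $n$ above an absolute constant. ∎

### A.6 Proof of Proposition 2

The diagonal of $Q$ is the same for all $R\in\mathscr R$. Every $Q\succ0$ satisfies $\det Q\le\prod_jQ_{jj}$, $(Q^{-1})_{jj}\ge1/Q_{jj}$ and $\lambda_{\min}(Q)\le\min_jQ_{jj}$. All three are equalities when $Q$ is diagonal. ∎

### A.7 Proof of Theorem 4

Let $R=[r_{|j-k|}]$ be close to $I$, with $r_0=1$. Then $1+2\sum_{k=1}^{n-1}r_k\cos k\omega>0$. By Theorem B1(b), $r$ is the autocorrelation of a real pulse of length at most $n$. Since $N\ge2n-1$, the $N$-periodic repetition of any shift of this pulse has Gram matrix $R$. Thus $\mathscr R_{\rm per}$ contains all symmetric Toeplitz matrices with unit diagonal near $I$.

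If the off-diagonal part of $P^{-1}$ is Toeplitz and $\sigma^2$ is small, one such $R$ makes $Q$ diagonal. Proposition 2 then applies.

Otherwise, let $R^*$ be the periodic optimum and $Q^*=R^*+\sigma^2P^{-1}$. Comparison with $R=I$ gives $\det Q^*\ge1$. For $J_{\rm A}$, this follows from $\operatorname{Tr}((Q^*)^{-1})\le n$ and the arithmetic–geometric mean inequality. The equality case of Hadamard's inequality now shows that $R^*\to I$ as $\sigma^2\to0$.

The gradient of $J$ at $R^*$ is a negative multiple of $M$, where $M=(Q^*)^{-1}$ for $J_{\rm D}$ and $M=(Q^*)^{-2}$ for $J_{\rm A}$. For small $\sigma^2$, the optimum $R^*$ is interior, so each off-diagonal of $M$ sums to zero. Taking partial sums along these diagonals, we can write the off-diagonal part of $M$ as $D(B)$, where $B$ is symmetric with zero diagonal. Since $Q^*$ is not diagonal, neither is $M$, and so $B\ne0$.

Choose $i<j$ with $B_{ij}\ne0$ and $B_{il}=0$ for $l>j$. Realize $R^*$ by a periodic pulse whose last nonzero sample is at time $N-j$. Then $a=b$, $b_j\ne0$, and $b_l=0$ for $l<j$.

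Now set $u_{N-i}=\varepsilon$ and $u_{-i}=-\varepsilon$, and divide the input by $\sqrt{1+\varepsilon^2}$. The result satisfies (7). By (13), its Gram matrix $R_\varepsilon$ has
$$\operatorname{Tr}(MR_\varepsilon)=\operatorname{Tr}M-\frac{4\varepsilon B_{ij}b_j}{1+\varepsilon^2}.$$
Thus $J(R_\varepsilon)$ has a nonzero derivative at $\varepsilon=0$, and $R^*$ does not solve (3). ∎

## Appendix B

This appendix contains the technical lemmas. Integrals and norms on the unit circle use normalized arc length. We use three classical facts (Grenander & Szegő, 1958; Zygmund, 1959).

**Theorem B1.**

(a) *(Carathéodory–Toeplitz.) Every real positive semidefinite Toeplitz matrix with unit diagonal has entries $\int e^{\mathrm i(j-k)\vartheta}d\mu(\vartheta)$ for a symmetric probability measure $\mu$.*

(b) *(Fejér–Riesz.) Every nonnegative cosine polynomial of degree less than $n$ equals $|c(e^{\mathrm i\omega})|^2$ for some $c\in\mathbb R^n$.*

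(c) *(M. Riesz.) There is an absolute constant $C_1\ge1$ such that $\int|H|^{4/3}\le C_1\int|\operatorname{Re}H|^{4/3}$ whenever $H$ is analytic on the closed unit disc and $H(0)$ is real.*

The first lemma constructs a Toeplitz substitute for a matrix square root. Its use of an analytic function with small argument follows Helson and Szegő (1960).

**Lemma B1.** *Let $T$ be an $n\times n$ matrix as in Theorem B1(a). There are real numbers $f_t=f_{-t}$ with $\sum_tf_t^2\le C_1$ such that $F=[f_{j-k}]_{0\le j,k<n}$ satisfies $F\succeq0$ and $F^2\succeq T/156$.*

**Proof.** Let $\mu$ represent $T$, and let $K_s(\omega)=(1-s^2)/|1-se^{\mathrm i\omega}|^2$ be the Poisson kernel. Fix $r\in(0,1)$ by $r^{2n}=1/6$. The function $g=K_r*\mu$ is positive, even and real-analytic, with mean 1.

Let $H$ be analytic on the closed disc, with $\operatorname{Re}H=g^{3/4}$ on the circle and $H(0)$ real. Since $\operatorname{Re}H>0$, the principal root $h=H^{1/3}$ is analytic and zero-free. It has real coefficients, and on the circle
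$$|\arg h|\le\pi/6,\qquad |h|^4\ge g,\qquad \int|h|^4\le C_1 .$$
Define
$$f(z)=h(rz)h(r/z)=\sum_tf_tz^t,\qquad r\le|z|\le1/r .$$
On the unit circle, $f(z)=|h(rz)|^2$. Hence $F\succeq0$ and $\sum f_t^2=\int|h(rz)|^4\le C_1$.

Fix $c\in\mathbb R^n$ and write $f(z)c(z)=\sum_ty_tz^t$. Let $Y_-$, $Y_0$ and $Y_+$ be the sums of $y_t^2$ over $t<0$, $0\le t<n$ and $t\ge n$, respectively. Then $Y_0=\|Fc\|^2$.

*Step 1: $Y_-+Y_+\le12Y_0$.* For $|z|=1$, we have $f(rz)c(rz)=\overline{h(z)}\,q(z)$, where $q(z)=h(r^2z)c(rz)$ is analytic on the disc. Also,
$$|\bar h-h/2|^2=\big(\tfrac54-\cos(2\arg h)\big)|h|^2\le\tfrac34|h|^2 .$$
Subtracting $hq/2$ from $\bar hq$ does not change its coefficients of negative index. Therefore
$$\sum_{t<0}r^{2t}y_t^2\le\int|(\bar h-h/2)q|^2\le\frac34\sum_tr^{2t}y_t^2 .$$
It follows that
$$Y_-\le\sum_{t<0}r^{2t}y_t^2\le3\sum_{t\ge0}r^{2t}y_t^2\le3Y_0+\tfrac12Y_+ .$$
Replacing $c(z)$ by $z^{n-1}c(1/z)$ exchanges $Y_-$ and $Y_+$, so also $Y_+\le3Y_0+Y_-/2$. Adding the two inequalities proves the step.

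*Step 2: $f^2\ge\frac12K_{r^2}*\mu$ on the circle.* Since $\log|h|$ is harmonic, $f^2\ge\exp(K_r*\log g)$. The geometric mean is concave, and $g$ is an average of translates of $K_r$. Moreover, $\log K_r$ is the boundary value of the harmonic function $\log((1-r^2)/|1-rz|^2)$. Jensen's inequality thus gives
$$f(e^{\mathrm i\omega})^2\ge\int\frac{1-r^2}{|1-r^2e^{\mathrm i(\omega-\vartheta)}|^2}\,d\mu(\vartheta)=\frac{(K_{r^2}*\mu)(\omega)}{1+r^2}.$$

*Step 3: $K_s*|c|^2\ge s^{n-1}|c|^2$ on the circle, for $0<s<1$.* Reflecting zeros preserves $|c|$ on the circle. So we may assume that $c$ is a constant times at most $n-1$ factors $1-\alpha z$ with $|\alpha|\le1$. Subharmonicity gives $(K_s*|c|^2)(\omega)\ge|c(se^{\mathrm i\omega})|^2$. It remains to apply to each factor the inequality
$$|1-s\zeta|^2-s|1-\zeta|^2=(1-s)(1-s|\zeta|^2)\ge0,\qquad|\zeta|\le1 .$$

Combining the three steps, with $s=r^2$, we obtain
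$$13\|Fc\|^2\ge\int f^2|c|^2\ge\frac12\int(K_{r^2}*|c|^2)\,d\mu\ge\frac1{12}c^TTc .$$
This proves $F^2\succeq T/156$. ∎

The next lemma restores the power constraint. Alternating randomization with truncation is an idea of de Leeuw et al. (1977). For a real vector $x$ indexed by the integers modulo $2N$, put $\widehat x_k=\sum_tx_te^{\mathrm i\pi kt/N}$ and $\|x\|_*=\max_k|\widehat x_k|$. By Parseval's identity, $\|x\|^2$ is the average of the $|\widehat x_k|^2$, so $\|x\|\le\|x\|_*$.

**Lemma B2.** *If $\|x\|\le1$, there is a real vector $e$ with $\|e\|_*\le120$ and $|x_t+e_t|=|x_{t+N}+e_{t+N}|$ for all $t$.*

**Proof.** Let $\Delta(x)=\sum_{t=0}^{N-1}|x_t^2-x_{t+N}^2|$. Suppose that, for some $0<s\le1$,
$$\Delta(x)\le s^2,\qquad \|x\|\le5-4s. \tag{15}$$
This holds initially with $s=1$. Put $\lambda=2\log(800/s)$. We will find $w$ with $\|w\|_*\le4s\lambda$ such that $x+w$ satisfies (15) with $s/2$ in place of $s$.

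Independently in each pair $\{t,t+N\}$ with unequal moduli, replace the entry of smaller modulus by plus or minus the larger modulus. Choose the probabilities so that its mean is unchanged. Call the result $x+\xi$. Then
$$\Delta(x+\xi)=0,\qquad \mathrm E\xi=0,\qquad \mathrm E\|\xi\|^2=\Delta(x)\le s^2 .$$

Let $\xi'_t=\xi_t\mathbf 1\{|\xi_t|\le2s\}$. Then $|\mathrm E\xi_t'|\le\mathrm E[\xi_t^2\mathbf 1\{|\xi_t|>2s\}]/(2s)$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get, for any real $|\alpha_t|\le1$,
$$\mathrm E\exp\Big(\sum_t\frac{\alpha_t\xi'_t}{2s}\Big)\le\prod_t\Big(1+\frac{\mathrm E\xi_t^2}{4s^2}\Big)\le\exp(1/4).$$
Apply this to plus and minus the real and imaginary parts of $\widehat{\xi'}_k$. It gives $\mathrm E\exp(|\widehat{\xi'}_k|/(4s))\le4\exp(1/4)<6$.

Define $w$ by clipping the modulus of every $\widehat{\xi'}_k$ at $4s\lambda$ and keeping its phase. Then $w$ is real, $\|w\|_*\le4s\lambda$ and $\|w\|\le\|\xi'\|$. Since $\max(y,0)^2\le\exp(y)$, Parseval's identity gives
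$$\mathrm E\|\xi'-w\|^2\le96s^2\exp(-\lambda).$$

By Markov's inequality, with probability at least $1/2$ we have both $\|\xi\|\le2s$ and $\|\xi'-w\|\le20s\exp(-\lambda/2)=s^2/40$. In that event $\xi'=\xi$, and both $x+w$ and $x+\xi$ have norm at most $5-2s$. Hence
$$\Delta(x+w)\le\sum_t\big|(x_t+w_t)^2-(x_t+\xi_t)^2\big|\le10\|\xi-w\|\le s^2/4,$$
as required.

Repeat this step with $s=1,\frac12,\frac14,\dots$ until $\Delta\le1/N$. The norms $\|w\|_*$ sum to at most
$$\sum_{j\ge0}8\cdot2^{-j}\log(800\cdot2^j)=16\log1600<119 .$$
Finally, raise the smaller modulus in each pair to the larger one, keeping its sign. This change has $\ell_1$ norm at most $\sqrt{N\Delta}\le1$, so it adds at most 1 to $\|e\|_*$. ∎

The last lemma is a Lebesgue constant estimate of classical type; see Rakhmanov and Shekhtman (2006) for the order of growth. We include a proof because we need real coefficients and the leading constant.

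**Lemma B3.** *Let $\ell=N-n+1\ge1$. Then, with an absolute implied constant,*
$$L:=\sup_{c\in\mathbb R^n\setminus\{0\}}\frac{\max_{\Omega_-}|c(e^{\mathrm i\omega})|}{\max_{\Omega_+}|c(e^{\mathrm i\omega})|}=\frac2\pi\log\frac N\ell+O(1).$$

**Proof.** For each $0\le s<\ell$, interpolation on $\Omega_+$ gives
$$c(e^{\mathrm i\omega})=\frac1N\sum_{\vartheta\in\Omega_+}c(e^{\mathrm i\vartheta})\sum_{j=-s}^{N-1-s}e^{\mathrm ij(\omega-\vartheta)} .$$
Average over $s$ and take $\omega\in\Omega_-$. With $x_j=(2j+1)\pi/(2N)$, this yields
$$L\le\frac1N\sum_{j=0}^{N-1}\frac{|\sin\ell x_j|}{\ell\sin^2x_j}\le\frac2N\sum_{0\le j<N/2}\min\Big(\frac1{\sin x_j},\frac1{\ell\sin^2x_j}\Big).$$
On $(0,\pi/2]$, we have $1/\sin x\le1+1/x$ and $\sin x\ge2x/\pi$. By the first inequality, the terms with $j\le N/\ell$ contribute at most $\frac2\pi\log(N/\ell)+O(1)$. By the second, the other terms contribute $O(1)$.

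For the lower bound, we may assume $\ell<n$, since otherwise $N/\ell<2$. Put
$$c(z)=\frac2\pi\sum_{\ell\le j<n,\ j\text{ odd}}(-1)^{(j-1)/2}\Big(1-\frac jn\Big)\frac{z^j+z^{N-j}}j .$$
This polynomial is real and has degree less than $n$. Write $\omega=\pi/2-x$. On $\Omega_+$, the value $c(e^{\mathrm i\omega})$ is a Fejér mean of $\operatorname{sgn}(\sin x)-S(x)$, where
$$S(x)=\frac4\pi\sum_{1\le j<\ell,\ j\text{ odd}}\frac{\sin jx}j=\frac2\pi\int_0^x\frac{\sin2pt}{\sin t}\,dt,\qquad p=\lfloor\ell/2\rfloor .$$

If $p=0$, then $S=0$. Otherwise, on $[0,\pi/2]$ the arches of the integrand alternate in sign and decrease in area, and the first has area at most $\pi$. In both cases $0\le S\le2$ on this interval. By symmetry, $|\operatorname{sgn}(\sin x)-S(x)|\le1$ everywhere. Fejér means preserve this bound, so $|c(e^{\mathrm i\omega})|\le1$ on $\Omega_+$.

Now choose $\omega\in\Omega_-$ with $|x|\le\pi/N$. Since $(1-j/n)\cos jx\ge1-(1+\pi)j/n$,
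$$|c(e^{\mathrm i\omega})|\ge\frac4\pi\sum_{\ell\le j<n,\ j\text{ odd}}\Big(1-\frac jn\Big)\frac{\cos jx}j\ge\frac2\pi\log\frac n\ell-O(1).$$
The claim follows because $N<2n$. ∎

## References

Carli, F. P., Chen, T., & Ljung, L. (2017). Maximum entropy kernels for system identification. *IEEE Transactions on Automatic Control*, 62, 1471–1477.

Chen, T., Ohlsson, H., & Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes—revisited. *Automatica*, 48, 1525–1535.

de Leeuw, K., Kahane, J.-P., & Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris Sér. A*, 285, 1001–1003.

Fujimoto, Y., & Sugie, T. (2016). Informative input design for kernel-based system identification. In *Proc. IEEE Conference on Decision and Control* (pp. 4636–4639).

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 237–267.

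Goodwin, G. C., & Payne, R. L. (1977). *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press.

Grenander, U., & Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Helson, H., & Szegő, G. (1960). A problem in prediction theory. *Annali di Matematica Pura ed Applicata*, 51, 107–138.

Hildebrand, R., & Gevers, M. (2003). Identification for control: optimal input design with respect to a worst-case $\nu$-gap cost function. *SIAM Journal on Control and Optimization*, 41, 1586–1608.

Hjalmarsson, H., & Ninness, B. (2006). Least-squares estimation of a class of frequency functions: a finite sample variance expression. *Automatica*, 42, 589–600.

Jansson, H., & Hjalmarsson, H. (2005). Input design via LMIs admitting frequency-wise model specifications in confidence regions. *IEEE Transactions on Automatic Control*, 50, 1534–1549.

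Kailath, T., Kung, S.-Y., & Morf, M. (1979). Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68, 395–407.

Manchester, I. R. (2010). Input design for system identification via convex relaxation. In *Proc. IEEE Conference on Decision and Control*. arXiv:1009.5614.

Mu, B., & Chen, T. (2018). On input design for regularized LTI system identification: power-constrained input. *Automatica*, 97, 327–338. arXiv:1708.05539.

Mu, B., Chen, T., Kong, H., Jiang, B., Wang, L., & Wu, J. (2023a). On embeddings and inverse embeddings of input design for regularized system identification. *Automatica*, 147. arXiv:2209.13152.

Mu, B., Kong, H., Chen, T., Jiang, B., Wang, L., & Wu, J. (2023b). Input design for regularized system identification: stationary conditions and sphere preserving algorithm. *IEEE Transactions on Automatic Control*, 68, 5714–5720.

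Pillonetto, G., & De Nicolao, G. (2010). A new kernel-based approach for linear system identification. *Automatica*, 46, 81–93.

Rakhmanov, E., & Shekhtman, B. (2006). On discrete norms of polynomials. *Journal of Approximation Theory*, 139, 2–7.

Zygmund, A. (1959). *Trigonometric Series* (2nd ed.). Cambridge University Press.
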